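\documentclass[10pt]{article}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\by}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bphi}{\boldsymbol{\varphi}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\bchi}{\boldsymbol{\chi}}
\newcommand{\bet}{\boldsymbol{\eta}}
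\newcommand{\bdel}{\boldsymbol{\delta}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cJ}{\mathcal{J}}

\title{\bfseries A SHORT PROOF OF FINITE ELEMENT ERROR ESTIMATES FOR THE NASH EQUILIBRIUM OF AN UNCONSTRAINED BI-OBJECTIVE STOKES CONTROL PROBLEM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Buda, Rathish Kumar and Rathi recently stated \textit{a priori} finite element error estimates for the Nash equilibrium of an unconstrained two-player control problem governed by the Stokes equations. We derive these estimates from one identity, obtained by squaring the error equations of the state and the controls and adding them. The coupling cancels exactly, so no cross-term estimate or absorption argument is needed. We assume the regularity that the original proof uses: a sufficiently smooth solution, $H^1$-bounded adjoints of the control operators and, for the $L^2$ rates, the usual $L^2$ estimate for the Stokes discretization, which holds on convex domains. We correct the original statement in three places and show by examples that it is false without these corrections. They concern the hypothesis on the control operators, the order of the Mini element, and the control estimate when the players' mesh sizes are not comparable.
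\end{abstract}

\noindent\textbf{Keywords:} Nash equilibrium, optimal control, Stokes equations, finite elements, error identity.

\section{Introduction}

A linear-quadratic optimal control problem for a partial differential equation is equivalent to a system that couples the state, the adjoint state and the control \cite{lions}. When several players act on one state and each has a separate target, the minimizer is replaced by a Nash equilibrium, and the system has one adjoint state for each player. Such games were studied by Ramos, Glowinski and P\'eriaux \cite{rgp}. Ramos \cite{ramos} showed, in a parabolic setting, that the game is equivalent to a single minimization problem when all players observe the state in the same way.

The finite element theory for a single objective is well developed. Hinze \cite{hinze} analyzed the case in which the control is not discretized; see also \cite[Chapter~3]{hpuu}. Gaspoz, Kreuzer, Veeser and Wollner \cite{gkvw} proved quasi-best approximation by establishing an inf-sup condition for the coupled state and adjoint equations. Niu and Yang \cite{niu} treated Stokes control with an $L^2$-norm state constraint. For Nash equilibria of elliptic problems, error estimates were given by Rahman and Borz\`i \cite{rahman}.

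Buda, Rathish Kumar and Rathi \cite{brr} adapted the analysis of \cite{niu} to a two-player Stokes game. Their main result \cite[Theorems~3.2 and~3.3]{brr} consists of $H^1$ and $L^2$ error estimates for a scheme in which the flow and the two controls have three separate meshes. The proof goes through five lemmas. One of them bounds the terms that pair one player's control error with the other player's adjoint error. Another splits the control error into four sums, which are treated by Young's inequality and absorption. Although the title of \cite{brr} mentions state constraints, its optimality systems and theorems contain none, and none are imposed here.

In this work we replace the five lemmas by one identity. The error equations for the state and the controls have the form $(I+A)x=\rho$, where $A$ is skew-adjoint and $\rho$ consists of standard approximation errors. Hence $\|x\|^2+\|Ax\|^2=\|\rho\|^2$, and all the estimates follow by the triangle inequality. Terms pairing the two players never have to be estimated. We also need neither a reduction to one objective nor an inf-sup condition for the coupled system. The only results quoted in the proof are the textbook estimates for a single Stokes problem and for the $L^2$-projection.

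The device of squaring two equations so that their mixed terms cancel was used by Anjam and Pauly \cite{anjam} to obtain \textit{a posteriori} error equalities for elliptic equations in mixed form. For one player with an undiscretized control, the inequality that results from our identity is familiar from variational discretization \cite[Chapter~3]{hpuu}. Our contribution is to apply this device directly to the discrete game, with the projected control errors as unknowns.

We work under the regularity assumptions used in the proof in \cite{brr}. The solution, including the controls, is sufficiently smooth, and the adjoints of the control operators are bounded from $\bH^1_0$ to $\bH^1$. For the $L^2$ rates we also assume the $L^2$ estimate for the Stokes discretization, which holds on convex domains. Three points of the printed statement in \cite{brr} have to be corrected:
\begin{enumerate}
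\item[(i)] The estimate for one player's control needs a higher-order term from the other player's mesh. This term can be dropped when the two control mesh sizes are comparable.
\item[(ii)] The Mini element has the rates of the index $l=0$ below, not those of $l=1$.
\item[(iii)] Invertibility of the control operators on $\bL^2$ and $\bH^1$ does not replace the regularity just described. We do not need invertibility.
\end{enumerate}

The paper is organized as follows. Section~\ref{sec:2} formulates the game and its optimality system. Section~\ref{sec:3} describes the discretization and states the estimates, which are proved in Section~\ref{sec:proof}. Section~\ref{sec:4} gives the examples that justify (i)--(iii), and Section~\ref{sec:5} concludes.

\section{Problem Formulation: A Two-Player Game for the Stokes Equations}\label{sec:2}

Let $\Omega\subset\mathbb{R}^d$, $d=2$ or $3$, be a bounded connected Lipschitz polygon or polyhedron. Bold letters denote vector fields and their spaces. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2$ inner product and norm, and $\|\cdot\|_s$ for the $H^s$ norm. Put $\bH=H_0^1(\Omega)^d$, let $Q$ be the space of $L^2$ functions with mean zero, and define
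\[
\|(\bw,q)\|_X=\|\bw\|_1+\|q\|,\qquad
\|\bg\|_{-1}=\sup_{0\ne\bw\in\bH}\frac{(\bg,\bw)}{\|\bw\|_1}\le\|\bg\|.
\]
The index $i$ always runs over the players $1,2$.

\subsection{The Stokes system}

For a viscosity $\nu>0$, let $a(\bw,\bv)=\nu(\nabla\bw,\nabla\bv)$ and $b(\bv,q)=-(q,\nabla\cdot\bv)$. For each $\bg\in\bL^2(\Omega)$ the problem
\begin{equation}\label{eq:stokes}
a(\bw,\bv)+b(\bv,q)=(\bg,\bv)\quad\forall\,\bv\in\bH,\qquad b(\bw,s)=0\quad\forall\,s\in Q
\end{equation}
has a unique solution $T\bg=(\bw,q)\in\bH\times Q$, and $\|T\bg\|_X\le C\|\bg\|_{-1}$ \cite[Chapter~I]{gr}. We denote the velocity by $S\bg=\bw$. Testing with $\bv=S\bg'$ gives $(\bg,S\bg')=a(S\bg,S\bg')$, so $S$ is self-adjoint on $\bL^2(\Omega)$.

\subsection{The Nash control problem}

Let $\bff,\by_{i,d}\in\bL^2(\Omega)$ and $\alpha_i>0$. Let $B_i$ be bounded linear operators on $\bL^2(\Omega)$, with adjoints $B_i^*$. Player $i$ chooses $\bv_i\in\bU_i=\bL^2(\Omega)$ and has the cost
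\begin{equation}\label{eq:cost}
\cJ_i(\bv_1,\bv_2)=\frac12\|S(\bff+B_1\bv_1+B_2\bv_2)-\by_{i,d}\|^2+\frac{\alpha_i}{2}\|\bv_i\|^2 .
\end{equation}

\begin{definition}[Nash equilibrium]
The pair $(\bu_1,\bu_2)$ is a Nash equilibrium if $\bu_1$ minimizes $\cJ_1(\cdot,\bu_2)$ over $\bU_1$ and $\bu_2$ minimizes $\cJ_2(\bu_1,\cdot)$ over $\bU_2$.
\end{definition}

\subsection{Optimality condition, existence and uniqueness}

We recall \cite[Theorem~2.1]{brr} and its proof in operator notation.

\begin{theorem}\label{thm:opt}
There is exactly one Nash equilibrium. It is characterized by
\begin{equation}\label{eq:opt}
(\by,p)=T\Big(\bff+\sum_iB_i\bu_i\Big),\qquad
(\bphi_i,r_i)=T(\by-\by_{i,d}),\qquad
\alpha_i\bu_i+B_i^*\bphi_i=0 .
\end{equation}
\end{theorem}

\begin{proof}
The cost $\cJ_i$ is convex in $\bv_i$, and its gradient in that variable at $(\bu_1,\bu_2)$ is $\alpha_i\bu_i+B_i^*\bphi_i$. This gives the characterization. After eliminating $\by$ and $\bphi_i$, the system reads
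\[
\sum_i\alpha_i(\bu_i,\bv_i)+\Big(S\sum_iB_i\bu_i,\,S\sum_iB_i\bv_i\Big)=\sum_i(\by_{i,d}-S\bff,\,SB_i\bv_i)
\qquad\forall\,(\bv_1,\bv_2)\in\bU_1\times\bU_2 .
\]
The left side is bounded and coercive, so the Lax--Milgram theorem applies.
\end{proof}

\section{Finite Element Approximation and Error Estimates}\label{sec:3}

\subsection{Finite element approximation}

We take three unrelated quasi-uniform families of simplicial meshes, with mesh size $h$ for the flow and $h_{U_i}$ for the control of player $i$. The constants $C,c>0$ may depend on the data and on the exact solution, but not on $h$, $h_{U_1}$ or $h_{U_2}$.

Let $\bH^h\times Q^h\subset\bH\times Q$ be either the Taylor--Hood pair $(\mathbf{P}_{l+1},P_l)$ with $l\ge1$, or the Mini element, for which we set $l=0$. As in \cite{brr}, the discrete inf-sup condition is assumed to hold uniformly in $h$. Define $T_h$ and $S_h$ by posing \eqref{eq:stokes} in $\bH^h\times Q^h$. The operator $S_h$ is self-adjoint on $\bL^2(\Omega)$ for the same reason as $S$. We use the classical estimates \cite[Chapter~II]{gr}
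\begin{align}
\|T_h\bg\|_X&\le C\|\bg\|_{-1},\label{eq:stab}\\
\|(T-T_h)\bg\|_X&\le Ch^{l+1}\big(\|\bw\|_{l+2}+\|q\|_{l+1}\big)
&&\text{if }T\bg=(\bw,q)\in\bH^{l+2}(\Omega)\times H^{l+1}(\Omega),\label{eq:cea}\\
\|(S-S_h)\bg\|&\le Ch\,\|(T-T_h)\bg\|_X&&\text{if $\Omega$ is convex},\label{eq:nitsche}
\end{align}
where $C$ is independent of $\bg\in\bL^2(\Omega)$. The last one is the Aubin--Nitsche estimate, and the regularity that it requires is proved in \cite{ko,dauge}.

Let $\bU_i^h$ consist of the possibly discontinuous piecewise polynomial fields of degree at most $k\ge0$ on the mesh of player $i$. The $L^2$-projection $\cP_i$ onto $\bU_i^h$ satisfies \cite[Chapter~4]{bs}
\begin{equation}\label{eq:proj}
\|\bv-\cP_i\bv\|\le Ch_{U_i}^{s}\|\bv\|_s\qquad\forall\,\bv\in\bH^s(\Omega),\quad s=1,\dots,k+1 .
\end{equation}
The discrete game is obtained by replacing $S$ with $S_h$ in \eqref{eq:cost} and $\bU_i$ with $\bU_i^h$. The same replacements in the proof of Theorem~\ref{thm:opt} give the discrete optimality system of \cite{brr}.

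\begin{theorem}
The discrete game has exactly one Nash equilibrium. It is characterized by
\begin{equation}\label{eq:opth}
\begin{gathered}
(\by_h,p_h)=T_h\Big(\bff+\sum_iB_i\bu_{i,h}\Big),\qquad
(\bphi_{i,h},r_{i,h})=T_h(\by_h-\by_{i,d}),\\
\alpha_i\bu_{i,h}+\cP_iB_i^*\bphi_{i,h}=0 .
\end{gathered}
\end{equation}
\end{theorem}

\subsection{\textit{A Priori} Estimates}

We denote the loads of the three Stokes problems in \eqref{eq:opt}, and the corresponding Galerkin velocity errors, by
\[
\bg_0=\bff+\sum_iB_i\bu_i,\qquad \bg_i=\by-\by_{i,d},\qquad
\bet_n=(S-S_h)\bg_n\quad(n=0,1,2),
\]
and we put $\eta=\|\bet_0\|+\|\bet_1\|+\|\bet_2\|$. These quantities involve neither the discrete game nor the control meshes. The assumptions are the following.
\begin{enumerate}
\item[(A1)] $\by,\bphi_i\in\bH^{l+2}(\Omega)$ and $p,r_i\in H^{l+1}(\Omega)$.
\item[(A2)] $\bu_i\in\bH^{k+1}(\Omega)$, and $\|B_i^*\bw\|_1\le C\|\bw\|_1$ for all $\bw\in\bH$.
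\item[(A3)] $\eta\le Ch^{l+2}$. This is needed only for the $L^2$ rates.
\end{enumerate}

\begin{remark}
All three assumptions are used in \cite{brr}. Assumption (A1) is its stated regularity hypothesis. The bound on $B_i^*$ is used in the proof of its Lemma~3.1, and the regularity of $\bu_i$ and (A3) are used in the proof of its Theorem~3.2. If $k\le l+1$ and $B_i$ is the identity, or multiplication by a function in $C^\infty(\overline\Omega)$, then (A2) follows from (A1) and \eqref{eq:opt}. If $\Omega$ is convex, then (A3) follows from (A1), \eqref{eq:cea} and \eqref{eq:nitsche}.
\end{remark}

The next two theorems are the counterparts of Theorems~3.2 and~3.3 of \cite{brr}.

\begin{theorem}\label{thm:H1}
Assume \textup{(A1)} and \textup{(A2)}. Then the solutions of \eqref{eq:opt} and \eqref{eq:opth} satisfy
\begin{equation}\label{eq:H1}
\|\by-\by_h\|_1+\|p-p_h\|+\sum_i\big(\|\bphi_i-\bphi_{i,h}\|_1+\|r_i-r_{i,h}\|\big)
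\le C\big(h^{l+1}+h_{U_1}^{k+2}+h_{U_2}^{k+2}\big).
\end{equation}
If \textup{(A3)} also holds, then for $\{i,j\}=\{1,2\}$,
\begin{equation}\label{eq:control}
\|\bu_i-\bu_{i,h}\|\le C\big(h^{l+2}+h_{U_i}^{k+1}+h_{U_j}^{k+2}\big).
\end{equation}
If moreover $h_{U_j}^{k+2}\le C(h^{l+2}+h_{U_i}^{k+1})$, for instance if $h_{U_j}\le Ch_{U_i}$, then
\begin{equation}\label{eq:control2}
\|\bu_i-\bu_{i,h}\|\le C\big(h^{l+2}+h_{U_i}^{k+1}\big).
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:L2}
Assume \textup{(A1)}, \textup{(A2)} and \textup{(A3)}. Then
\begin{equation}\label{eq:L2}
\|\by-\by_h\|+\sum_i\big(\|\bphi_i-\bphi_{i,h}\|+\|\cP_i\bu_i-\bu_{i,h}\|\big)
\le C\big(h^{l+2}+h_{U_1}^{k+2}+h_{U_2}^{k+2}\big).
\end{equation}
\end{theorem}

\subsubsection{Proof of the Main Result}\label{sec:proof}

Put
\[
\be=\by-\by_h,\qquad \bz_i=\cP_i\bu_i-\bu_{i,h}\in\bU_i^h,\qquad \bdel=\sum_iB_i(\bu_i-\cP_i\bu_i).
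\]
Apply $\cP_i$ to the last equation of \eqref{eq:opt}, and subtract \eqref{eq:opth} from \eqref{eq:opt}. This gives
\begin{align}
(\by-\by_h,\;p-p_h)&=(T-T_h)\bg_0+T_h\Big(\bdel+\sum_iB_i\bz_i\Big),\label{eq:e1}\\
(\bphi_i-\bphi_{i,h},\;r_i-r_{i,h})&=(T-T_h)\bg_i+T_h\be,\label{eq:e2}\\
\alpha_i\bz_i&=-\cP_iB_i^*(\bphi_i-\bphi_{i,h}).\label{eq:e3}
\end{align}

\begin{lemma}[Error identity]\label{lem:id}
Without any of the assumptions \textup{(A1)--(A3)},
\begin{multline*}
\|\be\|^2+\sum_i\alpha_i\|\bz_i\|^2+\Big\|\sum_iS_hB_i\bz_i\Big\|^2+\sum_i\frac1{\alpha_i}\|\cP_iB_i^*S_h\be\|^2\\
=\|\bet_0+S_h\bdel\|^2+\sum_i\frac1{\alpha_i}\|\cP_iB_i^*\bet_i\|^2 .
\end{multline*}
\end{lemma}

\begin{proof}
Take the velocity part of \eqref{eq:e1}, and insert the velocity part of \eqref{eq:e2} into \eqref{eq:e3}:
\begin{equation}\label{eq:skew}
\be-\sum_iS_hB_i\bz_i=\bet_0+S_h\bdel,\qquad
\alpha_i\bz_i+\cP_iB_i^*S_h\be=-\cP_iB_i^*\bet_i .
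\end{equation}
Add the squared norms of these equations with the weights $1$ and $1/\alpha_i$. The mixed terms on the left are
\[
-2\sum_i(\be,S_hB_i\bz_i)+2\sum_i(\cP_iB_i^*S_h\be,\bz_i).
\]
They cancel, because $S_h$ and $\cP_i$ are self-adjoint and $\cP_i\bz_i=\bz_i$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:H1} and~\ref{thm:L2}]
Write $\theta=h_{U_1}^{k+2}+h_{U_2}^{k+2}$. We bound $\bdel$ by the usual duality argument, which also appears in \cite{brr}. For $\bw\in\bH$, orthogonality, \eqref{eq:proj} and (A2) give
\begin{equation}\label{eq:delta}
(\bdel,\bw)=\sum_i\big(\bu_i-\cP_i\bu_i,\;B_i^*\bw-\cP_iB_i^*\bw\big)\le C\theta\|\bw\|_1 .
\end{equation}
Thus $\|\bdel\|_{-1}\le C\theta$, and Lemma~\ref{lem:id} with \eqref{eq:stab} yields
\begin{equation}\label{eq:key}
\|\be\|+\sum_i\|\bz_i\|\le C(\eta+\theta).
\end{equation}
By \eqref{eq:stab} again, the last terms of \eqref{eq:e1} and \eqref{eq:e2} have $X$-norm at most $C(\eta+\theta)$.

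By (A1) and \eqref{eq:cea}, we have $\eta\le\sum_n\|(T-T_h)\bg_n\|_X\le Ch^{l+1}$. Taking $X$-norms in \eqref{eq:e1} and \eqref{eq:e2} therefore proves \eqref{eq:H1}. Taking the $L^2$ norm of the velocity in \eqref{eq:e2} gives $\|\bphi_i-\bphi_{i,h}\|\le C(\eta+\theta)$. Together with \eqref{eq:key} and (A3), this proves \eqref{eq:L2}. Finally,
\[
\|\bu_i-\bu_{i,h}\|\le\|\bu_i-\cP_i\bu_i\|+\|\bz_i\|\le C\big(h_{U_i}^{k+1}+\eta+\theta\big),
\]
which under (A3) proves \eqref{eq:control}, and hence \eqref{eq:control2}.
\end{proof}

\begin{remark}[Assumption (A3) is necessary for Theorem~\ref{thm:L2}]
Assume (A1) and (A2), and suppose that \eqref{eq:L2} holds for all meshes. Solving the velocity parts of \eqref{eq:e1} and \eqref{eq:e2} for $\bet_n$, and using \eqref{eq:stab} and \eqref{eq:delta}, we obtain $\eta\le C(h^{l+2}+\theta)$. Since $\eta$ does not depend on the control meshes, we may let $\theta\to0$, and (A3) follows. Under (A1) and (A2), the theorem therefore covers every case in which its conclusion is true, whether or not $\Omega$ is convex.
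\end{remark}

\section{Analytical Examples}\label{sec:4}

This section justifies the corrections (i)--(iii) listed in the introduction. It plays no part in the proofs above.

Let $\Omega=(0,1)^2$ and $\nu=\alpha_1=\alpha_2=1$. All meshes consist of dyadic squares cut by parallel diagonals. Let $\mathcal V$ be the space of divergence-free fields in $C_c^\infty(\Omega)^2$, so that $T(-\Delta\bw)=(\bw,0)$ for $\bw\in\mathcal V$. Any fields $\by,\bphi_1,\bphi_2\in\mathcal V$ solve \eqref{eq:opt} with zero pressures if we set
\[
\bu_i=-B_i^*\bphi_i,\qquad \bff=-\Delta\by-\sum_iB_i\bu_i,\qquad \by_{i,d}=\by+\Delta\bphi_i .
\]
Then (A1) and (A3) hold. By \eqref{eq:stab} and \eqref{eq:nitsche}, $S_h\to S$ in the operator norm of $\bL^2(\Omega)$. We fix $\bpsi\in\mathcal V$ with $\bpsi=(x_2^2,0)$ on $D=(\frac14,\frac34)^2$, namely the curl of a cut-off of $x_2^3/3$.

\begin{example}[The other player's mesh]
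Estimate \eqref{eq:control2} is stated in \cite{brr} with no relation between the meshes. To see that it then fails, take $B_1=B_2=I$, $\by=\bphi_1=0$ and $\bphi_2=-\bpsi$. Then $\bu_1=0$, $\bu_2=\bpsi$, and (A2) holds. Fix the mesh of player~2 and let $h,h_{U_1}\to0$. If \eqref{eq:control2} held for $i=1$, we would have $\bu_{1,h}\to0$.

By \eqref{eq:key}, $\bu_{2,h}$ is bounded in a fixed finite-dimensional space, so along a subsequence $\bu_{2,h}\to\bv$. Hence
\[
\by_h\to\bar\by:=S(\bv-\bpsi),\qquad \bu_{1,h}=-\cP_1S_h\by_h\to-S\bar\by .
\]
It follows that $S\bar\by=0$, and so $\|\bar\by\|^2=(\bv-\bpsi,S\bar\by)=0$. Therefore $\bphi_{2,h}\to\bphi_2$ and $\bv=\cP_2\bpsi$. Since $\bpsi=S(-\Delta\bpsi)$, we obtain
\[
\|\bpsi-\cP_2\bpsi\|^2=(\bpsi-\bv,\bpsi)=(\bar\by,\Delta\bpsi)=0 .
\]
Thus the smooth field $\bpsi$ is piecewise polynomial, hence polynomial. This is impossible, because it is nonzero and has compact support.
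\end{example}

\begin{example}[The Mini element]
In \cite{brr} the Mini element is given the index $l=1$. Take $B_1=B_2=I$, $\by=\bpsi$ and $\bphi_1=\bphi_2=0$. On a triangle, $x_2^2$ is not the sum of an affine function and a multiple of the cubic bubble. By scaling, $\|\by-\by_h\|_{H^s(K)}^2\ge ch^{6-2s}$ for $s=0,1$ on every triangle $K\subset\overline D$. For small $h$ there are at least $ch^{-2}$ such triangles, so
\[
\|\by-\by_h\|_1\ge ch,\qquad \|\by-\by_h\|\ge ch^2,
\]
however fine the control meshes are. For this element, the powers of $h$ in \eqref{eq:H1} and \eqref{eq:L2} are therefore sharp with $l=0$ and false with $l=1$.
\end{example}

\begin{example}[Invertible control operators]
The printed hypothesis of \cite{brr} is that $B_i$ is invertible on $\bL^2(\Omega)$ and on $\bH^1(\Omega)$. Take $l=1$, $k=0$ and one common mesh. Let $\by=\bphi_1=0$, $\bphi_2=-\bpsi$, $B_1=I$ and
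\[
B_2\bv=\bv+(\bv,\bg)\bchi,\qquad 0\ne\bchi\in\mathcal V,\quad \bg\in\bL^2(\Omega),\quad\|\bg\|\,\|\bchi\|_1<1 .
\]
By the Neumann series, $B_2$ is an isomorphism of both spaces. The controls are $\bu_1=0$ and $\bu_2=\bpsi+(\bpsi,\bchi)\bg$.

(a) Let $\bchi=\bpsi$, and let $\bg$ be a small nonzero constant vector for $x_1<\frac13$ and zero elsewhere. The line $x_1=\frac13$ cuts every mesh square that it meets in the ratio $1:2$, so $\|\bg-\cP_2\bg\|\ge ch^{1/2}$. For small $h$ this gives $\|\bu_2-\bu_{2,h}\|\ge\|\bu_2-\cP_2\bu_2\|\ge ch^{1/2}$, and \eqref{eq:control} fails.

(b) The bound on $B_i^*$ cannot be dropped even when the controls are smooth. Let $(\bpsi,\bchi)=0$, so that $\bu_2=\bpsi$. The form of $\bpsi$ on $D$ gives $\|\bpsi-\cP_2\bpsi\|\ge ch$. By the uniform boundedness principle, we can choose $\bg$, of arbitrarily small norm, so that $t_h=(\bpsi-\cP_2\bpsi,\bg)$ is not $O(h^2)$.

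Suppose that \eqref{eq:H1} or \eqref{eq:L2} holds. Then $\|\be\|=O(h^2)$ and, by \eqref{eq:e3}, $\|\bz_i\|=O(h^2)$. Since $\bet_0=0$, the first equation of \eqref{eq:skew} gives $\|S_h\bdel\|=O(h^2)$. On the other hand,
\[
S_h\bdel=S_h(\bpsi-\cP_2\bpsi)+t_hS_h\bchi .
\]
The first term is $O(h^2)$, by \eqref{eq:stab} and the computation \eqref{eq:delta} with the identity in place of $B_i$. Also $S_h\bchi\to S\bchi$, and $S\bchi\ne0$ because $(S\bchi,-\Delta\bchi)=\|\bchi\|^2$. Hence $t_h=O(h^2)$, a contradiction.
\end{example}

\section{Conclusion}\label{sec:5}

Under the regularity assumptions (A1)--(A3), the error estimates of \cite{brr}, with the corrections justified in Section~\ref{sec:4}, follow from one identity and the standard estimates for the Stokes problem and the $L^2$-projection. The identity holds because the targets cancel when the two optimality systems are subtracted, so that both adjoint errors are driven by the same state error. It requires no relation between the meshes and no restriction on the size of $\alpha_i>0$, and its proof is unchanged for any finite number of players. Control constraints, state constraints, and players who observe the state on different subdomains are not treated here.

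\end{document}
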